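\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\capa}{\mathsf{cap}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Beating the Alternating Sequence in DNA Synthesis with Memoryless Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In cyclic DNA synthesis every oligo is a subsequence of one fixed supersequence. Without noise the alternating sequence is the best choice, and over $q$ letters it takes $\frac{q+1}{2}$ cycles per symbol to store the maximal number of bits per symbol. We show that both facts can fail in the presence of noise. For every noisy discrete memoryless channel whose capacity is achieved by the uniform input, we attain the full Shannon capacity per symbol with strictly fewer than $\frac{q+1}{2}$ cycles per symbol. For fixed alphabets, the number of cycles per symbol tends to $1$ as the channel becomes very noisy. If the channel matrix also has rank $q$, then no periodic supersequence attains this capacity with fewer than $\frac{q+1}{2}$ cycles per symbol. Finally, for the $q$-ary symmetric channel with a small error probability $\delta$, we prove that the best supersequences store $\Theta(\delta)$ more bits per cycle than the alternating one. All results are asymptotic in the oligo length.
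\end{abstract}

\section{Introduction}
A DNA storage system writes its data into a pool of oligonucleotides (oligos), and writing is its most expensive step. In photolithographic synthesis~\cite{Antkowiak} the oligos grow side by side. The machine offers one symbol per cycle, in an order fixed in advance, and each oligo either takes the symbol or stays idle. The offered symbols thus form a common supersequence of the pool, whose length is the number of cycles.

We follow the notation of Zrihan, Yaakobi and Yakhini~\cite{ZYY}. The alphabet is $\Sigma_q\triangleq\{1,\dots,q\}$ with $q\ge2$, the number of cycles is $C$, the oligo length is $L$, and $\rho\triangleq L/C$. The alternating sequence is $A_q\triangleq(12\cdots q12\cdots q\cdots)$, and $A_q[C]$ is its prefix of length $C$. The cost studied in~\cite{ZYY} charges both for cycles and for synthesized symbols. It therefore matters how many bits are stored per cycle and how many are stored per symbol.

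Without noise, both quantities are understood. The word $A_q[C]$ has the most subsequences of each length~\cite{HR}, and their growth rate was found in~\cite{Lenz20,Lenz21}. In particular, $\log q$ bits per symbol can be stored exactly when $\rho\le\frac{2}{q+1}$. The alternating sequence is also asymptotically optimal for a batch of random oligos, with or without a run length constraint~\cite{MRRY,EH}. Error-correcting codes for cyclic synthesis, such as those of~\cite{CKP,LKZGY}, are accordingly designed for $A_q$. To our knowledge, whether $A_q$ remains optimal once errors are present has not been examined.

We show that it does not, and prove three results for discrete memoryless channels (DMCs).
\begin{enumerate}
\item If the uniform input achieves the Shannon capacity and the channel matrix has rank $q$, then no periodic supersequence attains that capacity per symbol at any $\rho>\frac2{q+1}$ (Theorem~\ref{th:periodic}).
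\item If the uniform input achieves the Shannon capacity and there is any noise at all, then suitable supersequences attain that capacity on an interval of $\rho$ that extends strictly beyond $\frac2{q+1}$. For fixed alphabets and very noisy channels, its endpoint approaches $1$ (Theorem~\ref{th:main}). For $q=4$ this is a saving by a factor approaching $2.5$.
\item On the $q$-ary symmetric channel with small error probability $\delta$, the sequence $A_q$ misses the optimal number of bits per cycle by $\Theta(\delta)$ (Theorem~\ref{th:gap}).
\end{enumerate}

The source of the gain is that a reader with a noisy copy of an oligo cannot tell in which cycle each symbol was added. The requirement that a given cycle be idle then acts much like a parity check, and the redundancy of the code can absorb it. A cycle in which all codewords are idle can be removed from the supersequence. Most of our work goes into showing that a positive fraction of the cycles can be removed with no loss of rate at all.

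The paper is organized as follows. Section~\ref{sec:prelim} defines the model and states two problems. Section~\ref{sec:achieve} treats bits per symbol, and Section~\ref{sec:cycle} treats bits per cycle. Limitations and open questions appear in Section~\ref{sec:disc}.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}
\subsection{Information Theory Limits of Noiseless Synthesis}
Logarithms are to base $2$, and $\mu\triangleq\frac{q+1}{2}$. The mean of a distribution $p$ on $\{1,\dots,q\}$ is denoted by $\bar p$. By~\cite{Lenz21}, in the form quoted in~\cite{ZYY}, the noiseless capacity in bits per cycle is $\capa(q,\rho)=\rho\log q$ for $\rho\le1/\mu$. For $1/\mu<\rho<1$ it is
\begin{equation}\label{eq:noiseless}
\capa(q,\rho)=\rho\log Z-\log x=\rho\max_{\bar p\le1/\rho}H(p).
\end{equation}
Here $Z=\sum_{i=1}^qx^i$, and $x\in(0,1)$ is chosen so that $p_i=x^i/Z$ has mean $1/\rho$. This $p$ is the unique maximizer.

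\subsection{Synthesis with Noise}
Let the oligo be read through a DMC $W$ from $\Sigma_q$ to a finite set $\cY$. Under the uniform input, let $I(W)$ be the mutual information and $Q_0$ the output distribution. We assume that $I(W)>0$ and that $Q_0$ has full support, and we put
\[
\chi^2(W)\triangleq\frac1q\sum_{a,y}\frac{(W(y|a)-Q_0(y))^2}{Q_0(y)}.
\]
The channel is \emph{noisy} if there are inputs $a\ne b$ and an output $y^*$ with
\begin{equation}\label{eq:omega}
\omega\triangleq W(y^*|a)\,W(y^*|b)>0.
\end{equation}
It is \emph{balanced} if its Shannon capacity equals $I(W)$. Nontrivial symmetric substitution channels and erasure channels are noisy, balanced and of rank $q$.

A rate $R$ is \emph{achievable} at $\rho\in(0,1)$ if for every large $C$ there are a word in $\Sigma_q^C$ and a code of at least $2^{RC}$ of its subsequences, all of length $\lfloor\rho C\rfloor$, whose average error probability on $W$ tends to $0$. Let $\capa_W(q,\rho)$ be the supremum of the achievable rates. For an infinite sequence $\bs$, define $\capa_W(\bs,\rho)$ in the same way, with the word required to be a prefix of $\bs$. In both cases the supersequence does not depend on the data.

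If $W$ is balanced then $\capa_W(q,\rho)\le\rho I(W)$. Equality means that the number of symbols per stored bit, which gives the symbol term in the cost function of~\cite{ZYY}, is as small as possible.

\textbf{Problem 1.} Can $\capa_W(q,\rho)=\rho I(W)$ hold for a balanced $W$ and some $\rho>\frac{2}{q+1}$? Can a periodic supersequence attain it?

\textbf{Problem 2.} By how much does $\capa_W(q,\rho)$ exceed $\capa_W(A_q,\rho)$ when errors are rare?

\subsection{Random Supersequences}
It is convenient to draw the oligo first and the supersequence second. A \emph{label} of a random word $X$ is a random variable $S$ with finitely many values, together with words $w(s)$, such that $X$ is always a subsequence of $w(S)$. Let $Y$ be the output of $W$ on $X$. The channel acts on $X$ alone, so $I(X;Y|S)=I(X;Y)-I(S;Y)$.

\begin{lemma}\label{lem:coding}
If $S$ is a label of $X\in\Sigma_q^L$ and $\E|w(S)|<L/\rho$, then
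\[
\capa_W(q,\rho)\ge\frac{\rho}{L}\bigl(I(X;Y)-I(S;Y)\bigr).
\]
If each $w(s)$ is a concatenation of copies of $A_q[q]$, the same bound holds for $\capa_W(A_q,\rho)$.
\end{lemma}
\begin{proof}
Keep $L$ fixed, let $C\to\infty$, and put $n=\lfloor\rho C/L\rfloor$. Concatenate $\lfloor n\Pr(S=s)\rfloor$ copies of $w(s)$ for each $s$. A copy of $w(s)$ provides one use of the DMC $W^L$, with inputs restricted to the support of $X$ given $S=s$. By Shannon's theorem these copies carry any rate below $I(X;Y|S=s)$ bits per use. The remaining $\Omega(C)$ cycles are filled with $A_q$, and supply the $O(1)$ fixed symbols that complete the length to $\lfloor\rho C\rfloor$.
\end{proof}

We therefore look for a short supersequence of $X$ that reveals almost nothing about $Y$.

\section{Capacity Achieving Supersequences}\label{sec:achieve}
This section addresses Problem 1. We first rule out periodic supersequences. We then build a label that saves a few cycles and leaks little, and finally drive the leakage to zero while keeping part of the saving.

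\subsection{Periodic Supersequences}
The next proof combines the behavior of good codes~\cite{SV} with the domination argument of~\cite{MRRY,EH}.

\begin{theorem}\label{th:periodic}
Let $W$ be balanced and of rank $q$. Let $\bs$ have $2^{o(m)}$ distinct substrings of length $m$, as every periodic sequence does. Then $\capa_W(\bs,\rho)<\rho I(W)$ for all $\rho>\frac{2}{q+1}$.
\end{theorem}
\begin{proof}
Choose $\mu'$ with $1/\rho<\mu'<\mu$. Let $B_m$ be the set of words in $\Sigma_q^m$ that are subsequences of some substring of $\bs$ of length $\lfloor\mu'm\rfloor$. Fix one such substring, extend it by $A_q$, and embed a uniform word in it greedily. Given the past, each gap is uniform on $q$ distinct positive integers, so it dominates a uniform variable on $\{1,\dots,q\}$. Hoeffding's inequality and a union bound give $|B_m|/q^m\to0$. Fix $m$ with $|B_m|/q^m<1-\frac1{\rho\mu'}$.

Suppose that the theorem fails. By Fano's inequality there are codes with $L\to\infty$ whose uniformly chosen codeword $X$ satisfies $I(X;Y)\ge LI(W)-o(L)$. As $W$ is balanced, $D(W(\cdot|a)\|Q_0)=I(W)$ for every $a$. Hence
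\[
D(P_Y\|Q_0^L)=LI(W)-I(X;Y)=o(L).
\]
Cut $X$ into $\lfloor L/m\rfloor$ pieces of length $m$, and let $P$ be their average distribution. Superadditivity and convexity of the divergence give $D(PW^m\|Q_0^m)\to0$. Since $W^m$ has rank $q^m$, the distribution $P$ tends to the uniform one. But a piece outside $B_m$ spans more than $\mu'm$ cycles, so $P(B_m)\ge1-\frac1{\rho\mu'}-o(1)$. This is a contradiction.
\end{proof}

\subsection{Deleting Idle Cycles}\label{sec:idle}
Let $p$ be a distribution on $\{1,\dots,q\}$ with all entries at least $p_*>0$. Let $0=\tau_0<\tau_1<\cdots$ have independent increments with distribution $p$, and let $X_i$ be the symbol of $A_q$ at cycle $\tau_i$. If $p$ is uniform then the $X_i$ are independent and uniform. Put $u_t=1$ if cycle $t\ge1$ is \emph{idle}, that is, not one of the $\tau_i$, and put $u_t=0$ for all other integers $t$.

The bit $u_t$ is a function of the waiting time $\min\{\tau_i-t:\tau_i\ge t\}$. This is an irreducible Markov chain on $q$ states, which from any state is at $0$ after $q$ steps with probability at least $p_*^q$. It therefore mixes geometrically. The stationary probability of an idle cycle is $1-1/\bar p$.

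For integers $t\ge\ell$, let $\cG_t$ be the $\sigma$-field generated by the whole output $Y_1,Y_2,\dots$, the bits $u_j$ with $|j-t|\ge\ell$, and the sum $\sum_{|j-t|<\ell}u_j$. Define
\[
(\sigma u)_j\triangleq u_{j-q},\qquad\Delta\varphi(u)\triangleq\varphi(u)-\varphi(\sigma u).
\]
The next lemma says that an observer who knows $\cG_t$ cannot locate cycle $t$ within the oligo.

\begin{lemma}\label{lem:shift}
Let $W$ be noisy and let $r\ge1$. If $|\varphi|\le1$ and $\varphi(u)$ depends only on the bits $u_j$ with $|j-t|\le\ell/4$, then
\[
\E\bigl|\E[\Delta^r\varphi(u)\mid\cG_t]\bigr|=O\bigl((\omega\ell)^{-r/2}\bigr).
\]
The constant depends only on $q$, $p_*$ and $r$.
\end{lemma}
\begin{proof}
We may assume that $\omega\ell$ is large. Let $i_0$ be the first index with $\tau_{i_0}\ge t-\ell$. Put $i_1=i_0+\lfloor3\ell/(2\bar p)\rfloor$ and $M=\lfloor\ell/(100q)\rfloor$. Split the $3M$ symbols after $i_0$ into $M$ \emph{left triples}, and the $3M$ symbols after $i_1$ into $M$ \emph{right triples}. Pair the $j$-th left triple with the $j$-th right triple.

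With $a,b,y^*$ as in~\eqref{eq:omega}, call a pair \emph{active} if one triple is $aaa$, the other is $aba$, and both middle symbols are read as $y^*$. Let $M'$ be the number of active pairs. Exposing the triples in order shows that $M'$ dominates a $\mathrm{Bin}(M,p_*^6\omega)$ variable.

Exchanging the middle symbols of an active pair, with $Y$ unchanged, preserves $i_0$ and the set of active pairs. It also preserves probability, since the same transitions and channel factors occur. Let $X^*$ be obtained from $X$ by putting $aba$ on the left in every active pair, and define $\tau^*,u^*$ accordingly. Given $(X^*,Y)$, the number $B$ of active pairs of $X$ with $aaa$ on the left has distribution $\pi=\mathrm{Bin}(M',\frac12)$.

From its first symbol to its last, $aaa$ takes $2q$ cycles and $aba$ takes $q$. Hence $\tau_i=\tau_i^*+qB$ for $i_0+3M\le i\le i_1$, while $\tau_i=\tau^*_i$ for $i\le i_0$ and for $i\ge i_1+3M$. Let $\mathcal E$ be the event
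\[
|\tau^*_{i_1}-t-\ell/2|\le\ell/10\quad\text{and}\quad M'\ge p_*^6\omega M/2 .
\]
It is determined by $(X^*,Y)$. Since $qB\le\ell/100$, the Hoeffding and Chernoff bounds give $\Pr(\mathcal E^c)=O(e^{-c\omega\ell})$ for some $c=c(q,p_*)>0$.

On $\mathcal E$ the left triples are synthesized in $(t-\ell,t-0.9\ell)$ and the right triples in $(t+0.4\ell,t+0.7\ell)$. So on $\mathcal E$ the variables that generate $\cG_t$ are functions of $(X^*,Y)$, and $u$ agrees with $\sigma^Bu^*$ on $[t-\ell/3,t+\ell/3]$. Writing $\nabla\pi(k)=\pi(k)-\pi(k-1)$ and summing by parts, we get on $\mathcal E$
\[
\bigl|\E[\Delta^r\varphi(u)\mid X^*,Y]\bigr|\le\|\nabla^r\pi\|_1\le\bigl(2/\sqrt{\lfloor M'/r\rfloor}\bigr)^r .
\]
For the last step, write $\pi$ as a convolution of $r$ binomial distributions and use $\|\nabla\mathrm{Bin}(n,\frac12)\|_1\le2/\sqrt n$. Thus every $\cG_t$-measurable $\psi$ with $|\psi|\le1$ satisfies
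$|\E\,\psi\Delta^r\varphi(u)|\le2^r\Pr(\mathcal E^c)+O((\omega\ell)^{-r/2})$, which proves the lemma.
\end{proof}

We now set up the objects that will be iterated. Fix a complete prefix-free set of nonempty words of length at most $K$. A \emph{block} is a random member $\mathbf x$ of this set, drawn with probability $q^{-|\mathbf x|}$. Concatenating an infinite sequence of independent blocks gives independent uniform symbols. Let $Q$ be the distribution of the output of one block, and let $\cZ$ be its support.

An \emph{$N$-block scheme} is a label $S$ of the concatenation $X$ of $N$ independent blocks. Its output $Y\in\cZ^N$ is the list of the $N$ block outputs, so block boundaries are visible. Its \emph{price} is $\E|w(S)|/\E|X|\ge1$. Put
\[
v_s(y)\triangleq\frac{\Pr(Y=y\mid S=s)}{Q^N(y)}-1 .
\]
Each $v_s$ has mean zero under $Q^N$, and $\E v_S=0$ as a function of $y$.

Take an orthonormal basis of $L^2(Q)$ that contains the constant $1$. Its $N$-fold products form a basis of $L^2(Q^N)$, and the \emph{degree} of a product is its number of nonconstant factors. At most $(N|\cZ|)^d$ products have degree at most $d$. If $f_d$ is the part of $f$ of degree $d$, define for $z\ge1$
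\[
\|f\|_z^2\triangleq\sum_dz^d\|f_d\|_{L^2(Q^N)}^2,\qquad D_z\triangleq\E\|v_S\|_z^2 .
\]
The corresponding inner product is multiplicative on tensor products. The \emph{leakage} $D_z$ is nondecreasing in $z$, and Jensen's inequality gives $I(S;Y)\le\log(1+D_1)$.

\begin{lemma}\label{lem:base}
Let $W$ be noisy. For arbitrarily large $K$ there is a one-block scheme, with blocks of length at most $K$, of price at most $\mu(1-1/K)$ and with $D_1=O(K^{-49})$. The constant depends only on $W$.
\end{lemma}
\begin{proof}
Take $p$ uniform and $\ell$ large. Put $\theta=1-1/\mu\ge\frac13$, $r=200$ and $m=\lceil\ell^{1/4}\rceil$. For each $t\ge\ell$ we first construct $g_t(u)\in[0,u_t]$, depending only on bits within distance $qm$ of $t$, such that
\begin{equation}\label{eq:g}
\E\bigl|\E[g_t(u)\mid\cG_t]-\theta/2\bigr|=O(\ell^{-49}).
\end{equation}

Call $u$ \emph{regular} if there are weights $\gamma_0,\dots,\gamma_{m-1}$ with
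\begin{equation}\label{eq:quad}
0\le\gamma_k\le\frac{2u_{t+qk}}{\theta m},\qquad\sum_{k<m}\Bigl(\gamma_k-\frac1m\Bigr)k^j=0
\end{equation}
for all $0\le j<r$. For regular $u$, fix such weights $\gamma_k(u)$ as functions of the $m$ bits involved. Otherwise put $\gamma_k(u)=0$.

To see that regularity is typical, try $\gamma_k=u_{t+qk}\Pi(k/m)/m$ with a polynomial $\Pi$ of degree less than $r$. The equations in~\eqref{eq:quad} become a linear system for the coefficients of $\Pi$, with matrix $\frac1m\sum_ku_{t+qk}(k/m)^{i+j}$ and right-hand side $\frac1m\sum_k(k/m)^j\to\frac1{j+1}$. Split the range of $k$ into a large constant number of intervals, and apply the large deviation bound for finite Markov chains to each. Except with probability $e^{-\Omega(m)}$, the matrix is then within any prescribed constant distance of $(\frac{\theta}{i+j+1})_{i,j<r}$. This multiple of the Hilbert matrix is invertible, and the limiting system is solved by $\Pi\equiv1/\theta$. So the actual solution satisfies $0\le\Pi\le2/\theta$ on $[0,1]$. The same argument applies to shifts. Hence $u,\sigma u,\dots,\sigma^{m-1}u$ are all regular, except with probability $e^{-\Omega(m)}$.

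Define
\[
g_t(u)\triangleq\frac\theta2\sum_{k<m}\gamma_k(\sigma^ku).
\]
Since $(\sigma^ku)_{t+qk}=u_t$, we have $0\le g_t(u)\le u_t$. Let $e_k(u)=\gamma_k(u)-\frac1m$ for regular $u$, and $e_k(u)=0$ otherwise. By~\eqref{eq:quad} there is a polynomial identity
\[
\sum_ke_k(u)\zeta^k=(1-\zeta)^r\sum_kf_k(u)\zeta^k .
\]
Division by $1-\zeta$ takes partial sums, and $\sum_k|e_k|\le2$, so $|f_k|\le2m^r$. The function $\varphi(u)=\sum_kf_k(\sigma^ku)$ therefore satisfies $|\varphi|\le2m^{r+1}$ and $\Delta^r\varphi(u)=\sum_ke_k(\sigma^ku)$. When all $m$ shifts are regular, this reads $g_t-\frac\theta2=\frac\theta2\Delta^r\varphi$. Lemma~\ref{lem:shift} now gives~\eqref{eq:g}, because $m^{201}\ell^{-100}=O(\ell^{-49})$.

Next let $J=6(q+2)$, $K=2J\ell$, and $t_j=(2j-1)\ell$ for $1\le j\le J$. The block is $X_1\cdots X_i$, where $i$ is the first index with $\tau_i\ge K$. Its length is at most $K$, and by Wald's identity its expected length is at least $K/\mu$. Given the block, draw independent bits $S_j$ with means $g_{t_j}(u)$. Let $w(S)$ be $A_q[K+q]$ with cycle $t_j$ deleted whenever $S_j=1$. Only idle cycles are deleted, so $S=(S_1,\dots,S_J)$ is a label. By~\eqref{eq:g},
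\[
\E|w(S)|\le K+q-J\theta/2+o(1)\le K-1,
\]
which gives the price.

The block length is one more than the number of used cycles before $K$, so the block output $Y$ is $\cG_{t_j}$-measurable. The bits $S_1,\dots,S_{j-1}$ are determined by $\cG_{t_j}$ and independent coins. By~\eqref{eq:g}, the conditional probability of $S_j=1$ given $Y,S_1,\dots,S_{j-1}$ is within $O(\ell^{-49})$ of $\theta/2$ in mean. Replacing the bits one at a time shows that $(Y,S)$ is within total variation distance $O(\ell^{-49})$ of $Q\times\mathrm{Ber}(\theta/2)^J$. In particular each $\Pr(S=s)$ is bounded below by a constant, and
\[
D_1=\sum_{s,y}Q(y)\frac{(\Pr(s|y)-\Pr(s))^2}{\Pr(s)}=O(\ell^{-49}).\qedhere
\]
\end{proof}

\subsection{Removing the Leakage}
Repeating the scheme of Lemma~\ref{lem:base} loses a small positive rate. To remove this loss we iterate. As in Kolmogorov--Arnold--Moser theory, each round weakens the norm slightly and reduces the error superlinearly. Put $z(\eps)\triangleq1+1/\log(1/\eps)$, and call an $N$-block scheme \emph{$\eps$-good} if
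\[
D_{z(\eps)}\le\eps^{16}\quad\text{and}\quad\log(qKN|\cZ|)\le\eps^{-1/2}.
\]

Two known tools enter the next proof. Step 1 uses a path with a low predictability profile~\cite{BPP,HM}, together with the second moment computation by which Arias-Castro et al.~\cite{ACHZ} show that such a path is hard to detect. This alone does not reduce the leakage of a scheme. Step 3 cancels the dominant part of what remains, using Marton's inequality~\cite{Marton}: a product distribution $P$ on $n$ coordinates and any distribution $P'$ have a coupling with expected Hamming distance at most $\sqrt{nD(P'\|P)/2}$, where the divergence is in nats.

\begin{lemma}\label{lem:step}
There is an absolute constant $\eps_0>0$ with the following property. If $\eps\le\eps_0$ and there is an $\eps$-good scheme of price $c$, then there is an $\eps^{3/2}$-good scheme of price at most $(1+2\eps)c$, with the same set of blocks.
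\end{lemma}
\begin{proof}
All asymptotic notation refers to $\eps\to0$, with absolute constants. Write $\Lambda=\log(1/\eps)$, $z=z(\eps)$, $z'=z(\eps^{3/2})$ and $D=D_z$. Put
\[
h=\lfloor\eps^{-2/3}\rfloor,\quad n=2^h,\quad n'=\lfloor(1+\eps)n\rfloor,\quad\lambda=\eps/h\ge\eps^2 .
\]
We may assume that $|w(s)|\le qKN$, since a longer word can be replaced by $A_q[qKN]$. The new scheme will have $Nn$ blocks. It meets the size condition because $\eps^{-1/2}+h\le\eps^{-3/4}$.

\emph{Step 1: random delays.}
For $0<i<n$ let $\phi(i)$ be the largest power of $2$ that divides $i$, and let $\phi(0)=n$. Let $\xi_i$ be independent and uniform on $\{0,\dots,\lfloor\lambda\phi(i)\rfloor\}$, and put
\[
t_i=i+1+\xi_0+\dots+\xi_i,\qquad0\le i<n .
\]
Since $\sum_i\phi(i)=n(1+h/2)\le nh$, we have $1\le t_0<\dots<t_{n-1}\le n'$.

Independently of this path, let $\bS=(S_1,\dots,S_{n'})$ consist of independent copies of the given label. Given $\bS$ and the path, draw $n$ groups of $N$ blocks independently, where group $i$ has the distribution of $X$ given $S=S_{t_i}$. For each fixed path the $S_{t_i}$ are independent copies of $S$. So, averaged over $\bS$, we obtain $Nn$ independent blocks. Their concatenation is a subsequence of $w(S_1)\cdots w(S_{n'})$.

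Given $\bS$, the output $(y_0,\dots,y_{n-1})$ has density $1+V(\bS)$ with respect to $Q^{Nn}$, where
\[
V=\sum_{A\ne\emptyset}V_A,\qquad V_A=\E_t\prod_{i\in A}v_{S_{t_i}}(y_i).
\]
Here $A\subseteq\{0,\dots,n-1\}$, and $\E_t$ averages over the path. The $V_A$ are orthogonal. With $t'$ an independent copy of the path,
\begin{align*}
\E\|V_A\|_z^2&=\E\prod_{i\in A}\langle v_{S_{t_i}},v_{S_{t'_i}}\rangle_z\\
&=D^{|A|}\Pr(t_i=t_i'\text{ for all }i\in A).
\end{align*}
Indeed, if the increasing sequences $(t_i)_{i\in A}$ and $(t'_i)_{i\in A}$ differ, then some $S_j$ occurs exactly once in the product, and $\E v_{S_j}=0$.

Because of $\xi_0$, we have $\Pr(t_i=t'_i)\le1/(\lambda n)$. For $i<j$ there is an index $j'\in(i,j]$ with $\phi(j')>(j-i)/2$. Because of $\xi_{j'}$, the probability that $t_j=t'_j$, given both paths up to index $i$, is at most $2/(\lambda(j-i))$. The sum of these bounds over $j$ is at most $2h/\lambda\le\eps^{-3}$. It follows that
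\[
\sum_{|A|=j}\E\|V_A\|_z^2\le(\eps^{-3}D)^j\le\eps^{13j}.
\]
For a random function $f$ write $\|f\|_*^2\triangleq\E\|f\|_{z'}^2$. The part $U\triangleq\sum_{|A|=1}V_A$ then satisfies
\begin{equation}\label{eq:VU}
\|U\|_*\le1,\qquad\|V-U\|_*=O(\eps^{13}).
\end{equation}

\emph{Step 2: $U$ is close to a variable of small entropy.}
Let $\pi_i$ be the distribution of $t_i$. Then $U=\sum_iU_i(y_i)$, where $U_i=\sum_j\pi_i(j)v_{S_j}$. Put $b=n2^{-\lceil14\Lambda\rceil}$ and $i^\circ=b\lfloor i/b\rfloor$. The difference $t_i-t_{i^\circ}$ is at most $b+\lambda hb\le2b$. Given all delays except $\xi_0$, the variables $t_i$ and $t_{i^\circ}$ are uniform on two intervals of the same size, at least $\lambda n$, at an offset of at most $2b$. By convexity, $\sum_j(\pi_i(j)-\pi_{i^\circ}(j))^2\le4b/(\lambda n)^2$. Hence
\[
\sum_i\E\|U_i-U_{i^\circ}\|_z^2\le\frac{4bD}{\lambda^2n}\le4\eps^{26}.
\]
Now delete from each $U_{i^\circ}$ its part of degree above $d=\lceil\Lambda^3\rceil$. We have $\E\|U_{i^\circ}\|_z^2\le D/(\lambda n)$ and $z'/z=1-\frac{1}{3\Lambda+3}$. So the deleted parts have total squared $\|\cdot\|_*$-norm at most $(z'/z)^dD/\lambda\le\eps^{26}$.

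Let $F$ be the space of functions $\sum_if_{i^\circ}(y_i)$ in which each $f_{i^\circ}$ has degree at most $d$. Let $T$ be the orthogonal projection of $U$ on $F$ for the norm $\|\cdot\|_{z'}$. We have shown that $\|U-T\|_*=O(\eps^{13})$. Moreover,
\[
\log\dim F\le\lceil14\Lambda\rceil+d\,\eps^{-1/2}=o(h).
\]
Round the coordinates of $T$ in a fixed orthonormal basis of $F$ toward zero, to multiples of $\eps^{13}/\sqrt{\dim F}$. The result $\hat T$ is a function of $\bS$, and by~\eqref{eq:VU},
\begin{equation}\label{eq:VT}
\|\hat T\|_*\le1,\qquad\|V-\hat T\|_*=O(\eps^{13}).
\end{equation}
An integer random variable $M$ has entropy at most $2+\E M^2$ nats, by comparison with the distribution $2^{-|j|}/3$. Summing over the coordinates, the entropy $H_0$ of $\hat T$ is at most $3\eps^{-26}\dim F=2^{o(h)}$ nats.

\emph{Step 3: averaging $\hat T$ away.}
Let $k=\lceil\eps^{-26}\rceil$. Draw a copy $\bS^0$ of $\bS$ and copies $\hat T_1,\dots,\hat T_k$ of $\hat T$, all independent. For each $1\le l\le k$, draw $\bS^l$ from $\bS^0$ using Marton's coupling between the distribution of $\bS$ and its conditional distribution given $\hat T=\hat T_l$. Then each $\bS^l$ is distributed as $\bS$, and the values $\hat T(\bS^l)=\hat T_l$ are independent. The divergence of the conditional distribution has mean $H_0$. So $\bS^l$ and $\bS^0$ differ in at most $\sqrt{n'H_0/2}\le\sqrt{nH_0}$ positions on average.

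The new label is $(\bS^0,\dots,\bS^k)$. Its word lists, for $j=1,\dots,n'$, the word $w(S^0_j)$ followed by all the words $w(S_j^l)$ with $S^l_j\ne S^0_j$. To draw the blocks, choose $l\in\{1,\dots,k\}$ uniformly and run Step 1 with $\bS^l$. This is an $Nn$-block scheme. It has at least $Nn$ symbols, so its price is at most
\begin{align*}
(1+\eps)c+qKk\sqrt{H_0/n}&\le(1+\eps)c+2^{-h/2+o(h)}\\
&\le(1+2\eps)c .
\end{align*}
Given the new label, the output has density $1+V'$, where $V'=\frac1k\sum_{l=1}^kV(\bS^l)$. Since $\E V=0$, the function $V$ is the sum of the centered versions of $V-\hat T$ and of $\hat T$. Apply the triangle inequality to the first and independence to the second. By~\eqref{eq:VT},
\[
\|V'\|_*\le\|V-\hat T\|_*+k^{-1/2}\|\hat T\|_*=O(\eps^{13}).
\]
The new leakage $D_{z'}=\|V'\|_*^2$ is thus at most $\eps^{24}=(\eps^{3/2})^{16}$.
\end{proof}

\subsection{The Capacity Beyond $\rho=\frac{2}{q+1}$}
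\begin{theorem}\label{th:main}
For every noisy $W$ there is $\rho_W\in(\frac2{q+1},1)$ such that $\capa_W(q,\rho)\ge\rho I(W)$ for all $\rho\le\rho_W$. If $W$ is also balanced, then
\[
\capa_W(q,\rho)=\rho I(W)\qquad\text{for all }\rho\le\rho_W .
\]
For fixed $q$ and $|\cY|$, one can take $\rho_W=1-O(\chi^2(W)^{1/16})$ as $\chi^2(W)\to0$.
\end{theorem}
\begin{proof}
We first show that a scheme of price $c<1/\rho$ gives
\begin{equation}\label{eq:schemecap}
\capa_W(q,\rho)\ge\rho\bigl(I(W)-\log(1+D_1)\bigr).
\end{equation}
Concatenate independent copies of the scheme, with labels $S_1,S_2,\dots$. The first $L$ symbols form a uniform word. Let $R\le L$ be the number of copies needed to cover it. Give it the label $(R,S_1,\dots,S_L)$, with the word $w(S_1)\cdots w(S_R)$. By Wald's identity, applied to the words and to the symbols, the expected length is at most $c(L+KN)$. This is less than $L/\rho$ for large $L$. The mutual information between the label and the output is at most $\log L+L\log(1+D_1)$. Lemma~\ref{lem:coding} gives~\eqref{eq:schemecap} as $L\to\infty$.

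Suppose that there is an $\eps$-good scheme of price $c$, with $\eps$ below a small absolute constant. Iterating Lemma~\ref{lem:step} gives schemes with $D_1\to0$ and with price at most
\[
c\prod_{j\ge0}\bigl(1+2\eps^{(3/2)^j}\bigr)\le(1+3\eps)c .
\]
By~\eqref{eq:schemecap}, $\capa_W(q,\rho)\ge\rho I(W)$ whenever $1/\rho>(1+3\eps)c$.

Now take the scheme of Lemma~\ref{lem:base} and $\eps=K^{-3}$. It has $D_{z(\eps)}\le2D_1=O(K^{-49})$ and $\log(qK|\cZ|)=O(K)$, so it is $\eps$-good for large $K$. Since
\[
(1+3K^{-3})(1-1/K)\mu<\mu ,
\]
the first statement follows. The second follows from the converse to Shannon's theorem.

For the last statement, use single symbols as blocks, with $S=X$ and $w(S)=S$. This scheme has price $1$ and $D_1=\chi^2(W)$. It is $\eps$-good for $\eps=(2\chi^2(W))^{1/16}$ once $\chi^2(W)$ is small, and we may take $\rho_W=1-3\eps$.
\end{proof}

For example, consider the quaternary erasure channel with any erasure probability in $(0,1)$. By Theorem~\ref{th:periodic}, every periodic supersequence needs at least $2.5$ cycles per nucleotide to attain its Shannon capacity. By Theorem~\ref{th:main}, strictly fewer suffice, and the required number tends to $1$ with the erasure probability.

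\section{Optimizing the Number of Bits per Cycle}\label{sec:cycle}
We turn to Problem 2. Identify $\Sigma_q$ with $\mathbb Z_q$. In this section $W$ adds noise with distribution $\nu$, where $\nu(0)=1-\delta$ and $\nu(a)=\frac{\delta}{q-1}$ for $a\ne0$. Fix a compact interval $\cI\subset(\frac2{q+1},1)$. Throughout, $\rho\in\cI$, the parameter $\delta>0$ is small, and constants depend only on $q$ and $\cI$. For $1\le m\le\mu$ define
\[
F_\delta(m)\triangleq\max_{\bar p\le m}H(p*\nu*\nu),
\]
with convolution over $\mathbb Z_q$. We begin with estimates for $A_q$, in the spirit of the low-noise expansions for constrained channels in~\cite{HanMarcus}.

\begin{claim}\label{cl:alt}
It holds that
\begin{align*}
\capa_W(A_q,\rho)&\le\rho\bigl(F_\delta(1/\rho)-H(\nu)\bigr),\\
\capa_W(A_q,\rho)&\ge\capa(q,\rho)-\rho H(\nu)-O(\delta).
\end{align*}
\end{claim}
\begin{proof}
We always have $I(X;Y)=H(Y)-LH(\nu)$. If $X$ is a subsequence of $A_q[C]$, then the differences $X_i-X_{i-1}$, taken in $\{1,\dots,q\}$, sum to at most $C$. By concavity of entropy,
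\begin{align*}
H(Y)&\le\log q+\textstyle\sum_{i\ge2}H(Y_i-Y_{i-1})\\
&\le\log q+(L-1)F_\delta\bigl(\tfrac{C}{L-1}\bigr).
\end{align*}
Fano's inequality gives the upper bound.

For the lower bound, take the first $L$ symbols of the process of Section~\ref{sec:idle}, where $p$ has maximal entropy subject to $\bar p\le1/\rho-\delta$. Then $H(Y)\ge H(X)=LH(p)$, and $\rho H(p)\ge\capa(q,\rho)-O(\delta)$ by~\eqref{eq:noiseless}. Apply Lemma~\ref{lem:coding} with the label $\tau_L$ and the word $A_q[q\lceil\tau_L/q\rceil]$, and let $L\to\infty$.
\end{proof}

\begin{lemma}\label{lem:gain}
There is $c_1>0$ such that
\[
\capa_W(q,\rho)\ge\rho\bigl(F_\delta(1/\rho)-H(\nu)\bigr)+c_1\delta .
\]
\end{lemma}
\begin{proof}
As $\delta\to0$, the function $F_\delta$ tends uniformly to $F_0$. On compact subintervals of $(1,\mu)$ its maximizers tend uniformly to those of $F_0$, which are unique and positive. So for all small $\delta$ and $\eta>0$, a maximizer $p$ for $F_\delta(1/\rho+\eta)$ has all entries at least some constant $p_*>0$. Also, $F_\delta$ is concave, $F_\delta(\mu)=\log q$, and $F_\delta(1/\rho)$ is bounded away from $\log q$. Hence for some constant $\kappa>0$,
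\begin{equation}\label{eq:slope}
F_\delta(1/\rho+\eta)\ge F_\delta(1/\rho)+\kappa\eta .
\end{equation}
Put $\ell=\lceil\Gamma/\delta\rceil$ and $\eta=p_*^2/(4\ell)$, where $\Gamma$ is a large constant chosen below. Let $X$ consist of the first $L$ symbols of the process of Section~\ref{sec:idle} for this $p$.

Given any values of $X_{i-2}$ and $Y_{i-1}$, we have $X_{i-1}=Y_{i-1}$ with probability $1-O(\delta)$. So the conditional and unconditional distributions of $Y_i-Y_{i-1}$ are both within $O(\delta)$ of $p$, and their divergence is $O(\delta^2)$. For $i\ge3$ the Markov property gives
\begin{align}
H(Y_i|Y_1,\dots,Y_{i-1})&\ge H(Y_i|Y_{i-1},X_{i-2})\notag\\
&\ge F_\delta(1/\rho+\eta)-O(\delta^2).\label{eq:HY}
\end{align}

Let $J=\lfloor\bar pL/(2\ell)\rfloor$ and $t_j=(2j-1)\ell$. The label is $S=(\tau_L,u_{t_1},\dots,u_{t_J})$, and $w(S)$ is $A_q[\tau_L]$ with the idle cycles among the $t_j$ deleted. Cycle $t_j-1$ is used with probability at least $p_*$, so cycle $t_j$ is idle with probability at least $p_*^2$. Since $\E|\tau_L-\bar pL|=O(\sqrt L)$, for large $L$ we get
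\begin{align*}
\E|w(S)|&\le\bar pL-p_*^2J+O(\sqrt L)\\
&\le(1/\rho-\eta)L+O(\sqrt L)<L/\rho .
\end{align*}

By the chain rule, $I(S;Y)\le\log(qL)+\sum_jI(u_{t_j};\cG_{t_j})$. Fix $t=t_j$, and put $m=\lceil\Gamma^{1/3}\rceil$ and $\bar u=\frac1m\sum_{k<m}u_{t-qk}$. Then
\[
u_t-\bar u=\Delta\varphi(u),\qquad\varphi(u)=\sum_{k<m}\Bigl(1-\frac{k+1}m\Bigr)u_{t-qk}.
\]
Geometric mixing gives $\mathrm{Var}(\bar u)=O(1/m)$. Apply Lemma~\ref{lem:shift} to $\varphi/m$, with $r=1$ and $\omega=\delta(1-\delta)/(q-1)$. We obtain
\[
\E\bigl|\E[u_t|\cG_t]-\E\bar u\bigr|=O(m\Gamma^{-1/2}+m^{-1/2})=O(\Gamma^{-1/6}).
\]
The binary entropy function is uniformly continuous. So we can fix $\Gamma$, independently of $\delta$, such that $I(u_t;\cG_t)\le\kappa p_*^2/(4q)$. As $J\le qL/(2\ell)$, this gives $I(S;Y)\le\log(qL)+\kappa\eta L/2$. Lemma~\ref{lem:coding}, together with~\eqref{eq:slope} and~\eqref{eq:HY}, yields
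\[
\capa_W(q,\rho)\ge\rho\bigl(F_\delta(1/\rho)-H(\nu)+\kappa\eta/2-O(\delta^2)\bigr).
\]
Since $\eta=\Theta(\delta)$, the lemma follows.
\end{proof}

To bound the gain from above, we show that each departure from alternation costs a constant factor in the number of subsequences. A \emph{repeat} of a word is a position whose symbol also occurs in one of the $q-1$ preceding positions. Let $x$, $Z$ and $p_i=x^i/Z$ be as in~\eqref{eq:noiseless}.

\begin{claim}\label{cl:count}
There is $c>0$ such that a word of length $n\ge1$ with at least $R$ repeats has at most $O(n)Z^Lx^{-n}2^{-cR}$ distinct subsequences of length $L$.
\end{claim}
\begin{proof}
Let $T_k$ be the sum of $Z^{-|\mathbf y|}$ over the distinct subsequences $\mathbf y$ of the first $k$ symbols, with $T_k=0$ for $k<0$. Sorting by the last symbol gives $T_k=1+Z^{-1}\sum_aT_{k-d_a}$. Here $a$ runs over the symbols that have occurred, and $k-d_a+1$ is the last occurrence of $a$. The $d_a$ are distinct positive integers, and at a repeat they do not form the set $\{1,\dots,q\}$. As $T_k$ is nondecreasing,
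\[
x^kT_k\le x^k+\sum_{d\in E_k}\frac{x^d}{Z}\,x^{k-d}T_{k-d},
\]
where $E_k=\{1,\dots,q-1,q+1\}$ at a repeat and $E_k=\{1,\dots,q\}$ elsewhere.

Consider a walk that starts at $n$, moves from $k$ to $k-d$ with probability $x^d/Z$ for $d\in E_k$, and is killed with the remaining probability. Then $x^nT_n\le\sum_{k=0}^nx^k\Pr(\text{the walk visits }k)$. To pass a repeat $j$, the walk must enter $[j,j+q]$. From there, with probability at least $p_1^qp_q(1-x)$, it takes unit steps to $j$ and is killed. These intervals are disjoint if we use only every $(q+1)$-th repeat. So the probability of visiting $k$ decays exponentially in the number of repeats in $(k,n]$. The factor $x^k$ decays exponentially in the number of repeats in $[1,k]$. Hence $x^nT_n=O(n)2^{-cR}$, and the number of subsequences of length $L$ is at most $Z^LT_n$.
\end{proof}

\begin{lemma}\label{lem:upper}
It holds that $\capa_W(q,\rho)\le\capa(q,\rho)-\rho H(\nu)+O(\delta)$.
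\end{lemma}
\begin{proof}
Let $X$ be a random subsequence of length $L=\lfloor\rho C\rfloor$ of a fixed word of length $C$. Cut the word greedily into maximal segments, each having no repeat of its own, and let there be $R+1$ of them. Each segment is a prefix of an alternating sequence, for some order of the alphabet. The first symbol of each later segment occurs among the last $q-1$ symbols of the segment before it.

One substitution increases the number of cycles that a word needs in an alternating sequence by at most $q$. So if $Y$ differs from $X$ in $e$ places, then $Y$ is a subsequence of a word obtained by lengthening the segments by $e$ full periods in total. Such a word has length $C+qe$. It has at least $R$ repeats, since each lengthened segment still ends with the original one. The number of such words is at most
\[
\binom{R+e}{e}\le2^{cR}(1-2^{-c})^{-e}.
\]
By Claim~\ref{cl:count}, for a given $e$ the output takes at most $O(C)Z^Lx^{-C}2^{O(e)}$ values. Since $\E e=\delta L$, equation~\eqref{eq:noiseless} gives
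\[
H(Y)\le C\capa(q,\rho)+O(\delta C)+O(\log C).
\]
Fano's inequality completes the proof.
\end{proof}

\begin{theorem}\label{th:gap}
Let $W$ be the $q$-ary symmetric channel with error probability $\delta$, and let $\cI\subset(\frac2{q+1},1)$ be a compact interval. As $\delta\to0$, uniformly in $\rho\in\cI$,
\begin{gather*}
\capa_W(q,\rho)=\capa(q,\rho)-\rho\,\delta\log\tfrac1\delta+O(\delta),\\
\capa_W(q,\rho)-\capa_W(A_q,\rho)=\Theta(\delta).
\end{gather*}
Furthermore, with both suprema over $\rho\in(0,1)$,
\[
\sup_\rho\capa_W(q,\rho)-\sup_\rho\capa_W(A_q,\rho)=\Theta(\delta).
\]
\end{theorem}
\begin{proof}
Since $H(\nu)=\delta\log\frac1\delta+O(\delta)$, the first two statements follow from Claim~\ref{cl:alt} and Lemmas~\ref{lem:gain} and~\ref{lem:upper}.

The ratio $H(p)/\bar p$ has the unique maximizer $p_i=x_q^i$, where $x_q\in(0,1)$ solves $\sum_{i=1}^qx_q^i=1$. Its mean lies in $(1,\mu)$. So $\capa(q,\cdot)$, which is continuous on $[0,1]$, has a unique maximum point $\rho^\circ$, and $\frac2{q+1}<\rho^\circ<1$. Choose $\cI$ with $\rho^\circ$ in its interior. Both noisy capacities are at most $\capa(q,\rho)$, and at $\rho^\circ$ they converge to it. For small $\delta$ both suprema can therefore be restricted to $\cI$, where the second statement applies.
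\end{proof}

\section{Discussion}\label{sec:disc}
We studied cyclic synthesis when the supersequence and the error-correcting code are designed together. For noisy balanced channels of rank $q$, the value $\rho=\frac2{q+1}$ is a barrier for every periodic supersequence but not for synthesis itself, and the capacity is exactly $\rho I(W)$ on a longer interval. For rare symmetric substitutions, the alternating sequence is optimal to order $\delta\log\frac1\delta$ and suboptimal at order $\delta$.

These results have three limitations. First, they are asymptotic and concern a single oligo, so indexing is ignored. Our constants are poor, and we claim no gain at the oligo lengths in use today. Second, we do not determine the largest possible $\rho_W$ or the constant in Theorem~\ref{th:gap}, and we prove the gap in the maximal number of bits per cycle only for small $\delta$. Third, the theorems are for DMCs, while deletions are common in photolithographic synthesis~\cite{Antkowiak}. The output of a deletion channel is a function of the output of an erasure channel, so the labels in the proof of Theorem~\ref{th:main} also reveal an arbitrarily small amount per symbol about it. However, the uniform input is not optimal for deletions. Extending Theorem~\ref{th:main} to the capacity of such channels, and of unbalanced DMCs, remains open.

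\begin{thebibliography}{99}
\bibitem{Antkowiak}
P.~L. Antkowiak, J.~Lietard, M.~Z. Darestani, M.~M. Somoza, W.~J. Stark, R.~Heckel, and R.~N. Grass.
Low cost DNA data storage using photolithographic synthesis and advanced information reconstruction and error correction.
{\em Nature Communications}, 11, 2020.

\bibitem{ACHZ}
E.~Arias-Castro, E.~J. Cand\`es, H.~Helgason, and O.~Zeitouni.
Searching for a trail of evidence in a maze.
{\em Ann. Statist.}, 36(4):1726--1757, 2008.

\bibitem{BPP}
I.~Benjamini, R.~Pemantle, and Y.~Peres.
Unpredictable paths and percolation.
{\em Ann. Probab.}, 26(3), 1998.

\bibitem{CKP}
J.~Chrisnata, H.~M. Kiah, and V.~L.~P. Pham.
Deletion correcting codes for efficient DNA synthesis.
In {\em IEEE ISIT}, 2023. arXiv:2305.07274.

\bibitem{EH}
O.~Elishco and W.~Huleihel.
Optimal reference for DNA synthesis.
arXiv:2204.07013, 2022.

\bibitem{HM}
O.~H\"aggstr\"om and E.~Mossel.
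Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions.
{\em Ann. Probab.}, 26(3), 1998.

\bibitem{HanMarcus}
G.~Han and B.~Marcus.
Asymptotics of input-constrained binary symmetric channel capacity.
arXiv:0803.3360, 2008.

\bibitem{HR}
D.~S. Hirschberg and M.~R\'egnier.
Tight bounds on the number of string subsequences.
{\em Journal of Discrete Algorithms}, 2000.

\bibitem{Lenz20}
A.~Lenz, Y.~Liu, C.~Rashtchian, P.~H. Siegel, A.~Wachter-Zeh, and E.~Yaakobi.
Coding for efficient DNA synthesis.
In {\em IEEE ISIT}, pages 2885--2890, 2020.

\bibitem{Lenz21}
A.~Lenz, S.~Melczer, C.~Rashtchian, and P.~H. Siegel.
Multivariate analytic combinatorics for cost constrained channels and subsequence enumeration.
arXiv:2111.06105, 2021.

\bibitem{LKZGY}
Z.~Lu, H.~M. Kiah, Y.~Zhang, R.~N. Grass, and E.~Yaakobi.
Coding for synthesis defects.
arXiv:2405.02080, 2024.

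\bibitem{MRRY}
K.~Makarychev, M.~Z. R\'acz, C.~Rashtchian, and S.~Yekhanin.
Batch optimization for DNA synthesis.
{\em IEEE Trans. Inf. Theory}, 68(11), 2022.

\bibitem{Marton}
K.~Marton.
A simple proof of the blowing-up lemma.
{\em IEEE Trans. Inf. Theory}, 32(3):445--446, 1986.

\bibitem{SV}
S.~Shamai and S.~Verd\'u.
The empirical distribution of good codes.
{\em IEEE Trans. Inf. Theory}, 43(3):836--846, 1997.

\bibitem{ZYY}
A.~Zrihan, E.~Yaakobi, and Z.~Yakhini.
Studying the cycle complexity of DNA synthesis.
In {\em IEEE ITW}, 2024. arXiv:2412.05865.
\end{thebibliography}
\end{document}
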